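# On the limit laws of the empirical spread rate of a biological population

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all nondegenerate limit laws, under affine normalization, of the spread rate estimator of Clark, Horváth and Lewis, and we give necessary and sufficient conditions for each of them. The observations are independent and identically distributed. We assume only that their distribution has no atom of mass $1/R_0$ or more at its right endpoint, where $R_0>1$ is the known growth rate. If the spread rate is finite, the limit is normal or stable with index in $[1,2)$. If it is infinite, the limit is 1-stable, Gumbel, Fréchet, or the law of the logarithm of a positive stable variable.

*MSC:* primary 62G20; secondary 60F05, 62G32

*Keywords:* Empirical moment generating function; Domain of attraction; Stable distribution; Extreme values

## 1. Introduction and results

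The speed of a biological invasion depends on rare long-distance dispersal, which is the part of the dispersal kernel that field data describe least well. An estimator of the speed should therefore be understood without restrictions on the tail of the kernel. We list the possible limit laws of the nonparametric estimator and determine when each one occurs.

In the integrodifference model of an invasion, a sparse population grows by a factor $R_0>1$ in each generation, and an individual is displaced by a random amount $X$ with distribution function $F$. Under the conditions of Weinberger (1982), the population spreads at the rate

$$c_0=\inf_{t>0}Z(t),\qquad Z(t)=\frac1t\log(R_0M(t)),\qquad M(t)=Ee^{tX}.$$

Let $t_0=\sup\{t\ge0:M(t)<\infty\}$. Fat-tailed kernels have $t_0=0$ and $c_0=\infty$, and they produce accelerating invasions (Kot et al., 1996). Given independent copies $X_1,\dots,X_n$ of $X$, Clark et al. (2001) proposed the estimator

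$$\hat c_n=\inf_{t>0}Z_n(t),\qquad Z_n(t)=\frac1t\log(R_0M_n(t)),\qquad M_n(t)=\frac1n\sum_{1\le i\le n}e^{tX_i}.$$

We assume throughout that

$$P\{X=x_F\}<1/R_0,\qquad\text{where } x_F=\sup\{x:F(x)<1\}. \tag{1.1}$$

This holds whenever $F$ is continuous or $x_F=\infty$. If $t_0>0$, then $Z$ has a unique minimizer $\tau\le t_0$, and $\tau=t_0$ is possible.

Clark et al. (2001) assumed $t_0>0$. They obtained a normal limit when $\tau<t_0/2$, and a stable limit when $Xe^{\tau X}$ is attracted to a stable law with index in $(1,2)$. Csörgő and Teugels (1990) studied estimation by empirical Laplace transforms in general. For the related empirical Cramér transform, Duffy and Williamson (2015) proved consistency and a large deviation principle, and Namkoong et al. (2022) found minimax rates when the optimal argument stays below $t_0$. Since $c_0$ is the entropic value-at-risk of Ahmadi-Javid (2012), our results also apply to that risk measure.

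Let $\xi_2$ be standard normal. For $1<\alpha<2$ let $\xi_\alpha$ be centered, stable with index $\alpha$ and totally skewed to the right. For $0<\alpha\le1$ define the stable variables $\xi_\alpha$ by

$$Ee^{-z\xi_1}=\exp\int_0^\infty\big(e^{-zy}-1+z(y\wedge1)\big)\frac{dy}{y^2},\qquad Ee^{-z\xi_\alpha}=e^{-\Gamma(1-\alpha)z^\alpha}\quad(\alpha<1),$$

where $z>0$. Apart from the case $t_0=2\tau$, the first theorem is essentially due to Clark et al. (2001).

**Theorem 1.1.** *If $t_0>0$ and $B_n^{-1}\sum_{i\le n}(e^{\tau X_i}-M(\tau))\xrightarrow{\mathscr D}\xi_\alpha$ with $B_n>0$ and $1<\alpha\le2$, then $\tau<t_0$ and*

$$n\tau M(\tau)(\hat c_n-c_0)/B_n\xrightarrow{\mathscr D}\xi_\alpha .$$

We turn to the cases $\tau=t_0$ and $t_0=0$. Let $\bar F(x)=P\{X\ge x\}$ and $H=-\log\bar F$. If $t_0>0$, put $h(b)=\tau$. If $t_0=0$, fix $x_0>0$ with $H(x_0)>0$ and put

$$h(b)=\inf_{x_0\le x\le b}H(x)/x .$$

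We say that $(D_\alpha)$ holds if $x_F=\infty$ and

$$\lim_{b\to\infty}\{H(b+x/h(b))-H(b)\}=\alpha x\quad\text{for all real }x .$$

For $t_0>0$ and $1\le\alpha<2$, this means that $e^{\tau X}$ is in the domain of attraction of $\xi_\alpha$. For $t_0=0$ the condition does not involve $R_0$.

Let $t(b)$ and $c(b)$ be the values of $\tau$ and $c_0$ for the truncated variable $X\wedge b$. Let $b_n=\inf\{x:F(x)\ge1-1/n\}$ and $X_{n,n}=\max_{i\le n}X_i$.

**Theorem 1.2.** (a) *If $(D_1)$ holds, then*

$$\frac{\hat c_n-c(b_n)}{a_n^*}\xrightarrow{\mathscr D}\xi_1,\qquad a_n^*=\frac{R_0\exp\{t(b_n)(b_n-c(b_n))\}}{n\,t(b_n)} .$$

*If in addition $t_0>0$, then $\tau=t_0$ and $(c_0-c(b_n))/a_n^*\to\infty$.*

(b) *If $t_0=0$ and $(D_\alpha)$ holds with $0<\alpha<1$, then*

$$\frac{(\log n)^2}{b_n\log R_0}\,(\hat c_n-c(b_n))\xrightarrow{\mathscr D}\log((1-\alpha)\xi_\alpha).$$

(c) *If $t_0=0$ and $(D_0)$ holds, then*

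$$\hat c_n-c(b_n)=(1+o_P(1))\,\frac{\log R_0}{\log n}\,(X_{n,n}-b_n).$$

Our main result says that there are no other cases. Two laws have the same *type* if they differ by a shift and a positive scale factor.

**Theorem 1.3.** *Assume (1.1). There are constants $a_n>0$, $d_n$ and a nondegenerate random variable $W$ such that*

$$(\hat c_n-d_n)/a_n\xrightarrow{\mathscr D}W \tag{1.2}$$

*if and only if one of the following conditions holds. The type of $W$ is then as shown.*

| | Condition | Type of $W$ |
|---|---|---|
| (i) | $t_0>0$ and $e^{\tau X}$ is in the domain of attraction of $\xi_\alpha$, $1\le\alpha\le2$ | $\xi_\alpha$ |
| (ii) | $t_0=0$ and $(D_1)$ | $\xi_1$ |
| (iii) | $t_0=0$ and $(D_\alpha)$, $0<\alpha<1$ | $\log\xi_\alpha$ |
| (iv) | $t_0=0$, $(D_0)$, and $F$ is in the maximum domain of attraction of a Gumbel or Fréchet law | that law |

In particular, let $t_0>0$. Then $n^{1/2}(\hat c_n-c_0)$ has a nondegenerate normal limit if and only if $M(2\tau)<\infty$. Also, (1.2) is possible with $d_n=c_0$ if and only if (i) holds with $\alpha>1$.

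Comparing $M_n$ with a transform truncated at the typical sample maximum is a known heuristic (see Rohwer et al., 2015). Transitions between normal, stable and extreme value behavior are known for exponential and power sums with a *prescribed* exponent (Schlather, 2001; Bovier et al., 2002; Ben Arous et al., 2005; Janßen, 2010). Here the exponent is chosen by the data, and the converse has to be proved without any regularity of $F$. We do this through a differential relation in the truncation level. The proofs are in Section 3.

## 2. Examples

If $X$ is gamma with shape $k$, then $u=\tau/t_0$ solves $k\{u/(1-u)+\log(1-u)\}=\log R_0$, and (i) holds with $\alpha=\min(2,1/u)$. If $X$ is geometric and $\tau>t_0/2$, then $e^{\tau X}$ is in no domain of attraction, so no affine normalization of $\hat c_n$ has a nondegenerate limit.

If $H(x)=x/\log x$ for large $x$, then (ii) holds. If $H$ is regularly varying with index less than 1, then $h(b)\sim H(b)/b$. Hence Weibull kernels with shape $\alpha<1$ satisfy (iii), while lognormal and Pareto kernels satisfy (iv). Thus every type in Theorem 1.3 occurs for every $R_0>1$.

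For the density proportional to $\exp(-k|x|^{1/2})$, considered by Kot et al. (1996), no scaling is needed. With $N$ standard normal, Theorem 1.2(b) gives

$$\hat c_n-c(b_n)\xrightarrow{\mathscr D}\frac{\log R_0}{k^2}\,\log\frac{\pi}{4N^2}.$$

The last example shows that convergence can be very slow even when $c_0$ is finite.

**Theorem 2.1.** *Let $\bar F(x)\sim Ax^{-\beta}e^{-t_0x}$ with $A,t_0>0$ and $\beta>2$, and define $R_*$ by $\log R_*=t_0M'(t_0-)/M(t_0)-\log M(t_0)$. If $R_0>R_*$, then Theorem 1.2(a) applies, and*

$$c_0-c(b_n)\sim\gamma\,\frac{\log\log n}{\log n},\qquad a_n^*\sim\gamma\,\frac{\log\log n}{(\log n)^2},\qquad \gamma=\frac{\beta-2}{t_0}\log\frac{R_0}{R_*}.$$

## 3. Proofs

We use the convergence of types theorem and the classical criteria for stable domains of attraction (Feller, 1971). We also use the Fisher–Tippett–Gnedenko theorem: nondegenerate limits of normalized maxima, and in particular max-stable laws, are of Gumbel, Fréchet or reversed Weibull type, the last requiring a finite right endpoint (Resnick, 1987).

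Put $p=1/R_0$ and $r=\log R_0$. The set $\{z>0:Z(z)\le x\}=\{z>0:Ee^{z(X-x)}\le p\}$ is an interval, by convexity. Hence for any distribution, including an empirical one,

$$z_1<z<z_2,\quad Z(z)<Z(z_1)\wedge Z(z_2)\quad\Longrightarrow\quad\inf_{(0,\infty)}Z=\inf_{[z_1,z_2]}Z. \tag{3.1}$$

If $t_0>0$, then $Z$ is lower semicontinuous, $Z(0+)=\infty$, $Z(\infty)=x_F$, and $\inf Z<x_F$ by (1.1). So $\tau$ exists. It is unique by the strict convexity of $Ee^{z(X-c_0)}$.

**Proof of Theorem 1.1.** Replacing $X$ by $\tau(X-c_0)$, we may assume $\tau=1$, $c_0=0$ and $M(1)=p$. The variable $e^X$ has all moments of order less than $\alpha$, and $B_n=n^{1/\alpha+o(1)}$. Thus $t_0>1$, $M'(1)=0$ and $Z''(1)=M''(1)/p>0$.

By the uniform law of large numbers, $Z_n\to Z$ and $Z_n''\to Z''$ uniformly near 1, a.s. So (3.1) and Taylor's formula give $Z_n(1)-\hat c_n=O(Z_n'(1)^2)$ a.s. For $1<\gamma<\alpha$, the Marcinkiewicz–Zygmund strong law shows that $M_n(1)-p$ and $M_n'(1)$, and hence $Z_n'(1)$, are $o(n^{1/\gamma-1})$. Therefore

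$$\hat c_n=(M_n(1)-p)/p+o(n^{2/\gamma-2})\quad\text{a.s.}$$

The remainder is $o(B_n/n)$ when $\gamma$ is close to $\alpha$. □

In Lemmas 3.1–3.4 we assume that

$$t_0=0,\qquad\text{or}\qquad t_0>0\ \text{ and }\ M(2\tau)=\infty. \tag{3.2}$$

Then $x_F=\infty$. For large $b$ write $t=t(b)$, $c=c(b)$ and

$$Y=t(X\wedge b-c),\qquad L=t(b-c),\qquad U=e^{t(X-b)},$$

so that $U\wedge1=e^{Y-L}$. The definitions of $t$ and $c$, and the bound $ye^y\ge-1$, give

$$Ee^Y=p,\qquad EYe^Y=0,\qquad EY^+e^Y\le1. \tag{3.3}$$

In particular $L>0$. We need the following functions of $b$:

$$q=E(U\wedge1)^2,\quad V=EY^2e^Y,\quad w=\frac{qe^L}{pt},\quad \rho=\frac{L^2qe^L}{V},\quad \vartheta=\frac{\bar F(b)}{q}\le1 .$$

The level $b$ corresponds to sample sizes of order $1/q$. The local scale of $\hat c_n$ is $w$, and $\rho$ measures how far the largest observations move the minimizer. A dot denotes differentiation with respect to the clock $s=\int^bt(x)\,dx$. The letters $C$ and $\delta$ denote positive constants that may change.

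**Lemma 3.1.** *The function $t$ is nonincreasing and $c$ is nondecreasing. As $b\to\infty$,*

$$t\sim h(b),\quad c\to c_0,\quad L\sim tb\to\infty,\quad \liminf V>0,\quad qe^L\to0,\quad qe^{2L}\to\infty,\quad \rho=O(1).$$

*If $t_0=0$, then $t\to0$ and*

$$E[Ye^Y;Y>A]\to rp\quad\text{for every }A>0. \tag{3.4}$$

*The functions $t,c,L,w,\rho$ are locally Lipschitz, and almost everywhere*

$$\dot c=\vartheta w,\qquad \dot t/t=-\rho\vartheta/L,\qquad \dot L\le1, \tag{3.5}$$

$$\dot\rho/\rho\ \text{ and }\ \dot w/w\ \text{ are both of the form }\ 2\vartheta-1+O(\rho\vartheta)+o(1). \tag{3.6}$$

*In particular $s\to\infty$.*

**Proof.** By (3.1) and uniqueness of the minimizer, $t$ and $c$ are continuous. The first two expectations in (3.3) are smooth in $(t,c)$ and locally Lipschitz in $b$, and their Jacobian in $(t,c)$ is $pV\ne0$. So $t$ and $c$ are locally Lipschitz. At continuity points of $F$ we may differentiate under the expectation, using

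$$\dot Y=(\dot t/t)Y-t\dot c+I\{X\ge b\}.$$

From (3.3) we get $Ee^Y\dot Y=EYe^Y\dot Y=0$, that is, $pt\dot c=e^L\bar F(b)$ and $V\dot t/t=-Le^L\bar F(b)$. Also $\dot L=1-\rho\vartheta-t\dot c$. This proves (3.5) and the monotonicity.

Let $t_0>0$. The function $Z$ of $X\wedge b$ increases pointwise to that of $X$, so $t\to\tau$ by (3.1). Fatou's lemma gives $c\to c_0$, $\liminf V>0$ and $qe^{2L}=Ee^{2Y}\to\infty$.

Let $t_0=0$. By (3.3), the variables $e^Y$ are uniformly integrable with mean $p$. If $t$ had a positive limit, we would have $c\to\infty$ and $e^Y\to0$ a.s., which is impossible. So $t\to0$ and $Y+tc\to0$, which forces $tc\to r$ and $Y\to-r$ a.s. Now (3.4) follows from $EYe^Y=0$ and bounded convergence on $\{Y\le A\}$. It implies that $L$, $V$ and $Ee^{2Y}$ tend to infinity.

Still with $t_0=0$, Markov's inequality gives $tx\le H(x)+tc-r$ for $x\le b$, so $t\le(1+o(1))h(b)$. If $t\le(1-\varepsilon)h(b)$ along a sequence, then $Y\le(1-\varepsilon)H(X)+C$. Since $P\{H(X)>z\}\le e^{-z}$, dominated convergence would give $EYe^Y\to-rp$, contrary to (3.3). Hence $t\sim h(b)$.

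In both cases

$$qe^L=Ee^{2Y-L}\le pe^{-L/2}+E[e^Y;Y>L/2]\le pe^{-L/2}+\min(2/L,\,4V/L^2).$$

So $qe^L\to0$, $t\dot c\to0$ and $\rho=O(1)$. Finally,

$$\dot q=2(\dot t/t)E[(Y-L)e^{2(Y-L)}]-2q(1-\vartheta),\qquad \dot V=(\dot t/t)EY^3e^Y-t\dot cV+\rho\vartheta V.$$

Here $E[(L-Y)e^{2(Y-L)}]\le2Lq+2Le^{-4L}=O(Lq)$ and $|EY^3e^Y|=O(LV)$. Together with (3.5) and the formula for $\dot L$, this gives (3.6). □

We next describe the subsequential limits of $\hat c_n$, using canonical measures in the manner of Feller (1971, Chapter XVII). Let

$$\kappa_b(dy)=q^{-1}(y\wedge1)^2P\{U\in dy\},$$

a probability measure on the compact space $[0,\infty]$. It depends continuously on $b$, and $\kappa_b[1,\infty]=\vartheta$. Let $\pi_b$ be the law of $Y/L$ under the probability measure $V^{-1}Y^2e^Y\,dP$.

We call a sequence $b\to\infty$ *regular* if $\kappa_b\to\kappa$ and $\pi_b\to\pi$ weakly, and $\rho\to\rho_0$. We have $Y\le L$ and $E[Y^2e^{Y+A|Y|/L};Y<-\varepsilon L]\to0$ for all $A,\varepsilon>0$. Hence every sequence has a regular subsequence, $\pi$ is carried by $[0,1]$, and the moment generating functions of $\pi_b$ converge locally uniformly.

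For a regular sequence define $S_\lambda$, $\lambda>0$, with values in $(-\infty,\infty]$, by

$$Ee^{-zS_\lambda}=\exp\Big\{\lambda\int k_z\,d\kappa\Big\},\qquad k_z(y)=\frac{e^{-zy}-1+z(y\wedge1)}{(y\wedge1)^2},\quad z>0,$$

where $k_z$ is extended continuously to $[0,\infty]$. Thus $S$ is a Lévy process with Gaussian variance $\kappa\{0\}$ and Lévy measure $\nu(dy)=(y\wedge1)^{-2}\kappa(dy)$ on $(0,\infty]$, infinite jumps being allowed. In particular $P\{S_\lambda<\infty\}=e^{-\lambda\kappa\{\infty\}}$.

If $\rho_0=0$, put $f(v)=v$. If $\rho_0>0$, put

$$f(v)=\inf_u\{\psi_0(u)+ve^u\},\qquad\text{where } \psi_0(0)=\psi_0'(0)=0,\quad\psi_0''(u)=\rho_0^{-1}\int e^{u\theta}\pi(d\theta).$$

In both cases $f$ is nondecreasing. On $[0,\infty)$ it is finite and increases strictly to $f(\infty):=\infty$.

**Lemma 3.2.** *Along a regular sequence, if $nq\to\lambda\in(0,\infty)$, then*

$$(\hat c_n-c)/w\xrightarrow{\mathscr D}T_\lambda:=f(S_\lambda/\lambda)\quad\text{in }[-\infty,\infty].$$

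**Proof.** For $u>-L$ let

$$\Phi(u)=\frac1{qe^L}\Big\{\frac1n\sum_{i\le n}e^{(1+u/L)t(X_i-c)}-p\Big\}.$$

Then $(\hat c_n-c)/w=\inf_uG(u)$, where

$$G(u)=\frac{Z_n(t(1+u/L))-c}{w}=\frac{\log(1+tw\Phi(u))}{tw(1+u/L)}.$$

Since $tw\to0$, on bounded sets of $u$ we have $G-\Phi\to0$ where $\Phi$ stays bounded, and $G\to\infty$ where $\Phi\to\infty$.

We have $\Phi(0)=(nq)^{-1}\sum_i(U_i-m)$, where $m=E(U\wedge1)=pe^{-L}$ and $nm^2\to0$. Also $Ee^{-zU}=1-zm+q\int k_z\,d\kappa_b$. Therefore

$$E\exp\Big\{-z\sum_i(U_i-m)\Big\}\to Ee^{-zS_\lambda}\quad\text{for all }z>0,$$

and so $\Phi(0)\xrightarrow{\mathscr D}S_\lambda/\lambda$ in $(-\infty,\infty]$.

Write $\Phi=\psi+\zeta+\chi$, where

$$\psi(u)=\frac{Ee^{(1+u/L)Y}-p}{qe^L},\qquad \chi(u)=\frac{e^u}{nq}\sum_i(U_i^{1+u/L}-1)^+,$$

$$\zeta(u)=\frac1{nq}\sum_i\big(e^{Y_i-L+uY_i/L}-Ee^{Y-L+uY/L}\big).$$

By (3.3), $\psi(0)=\psi'(0)=0$, and $\psi''(u)=\rho^{-1}\int e^{u\theta}\pi_b(d\theta)$. So $\psi\ge0$. If $\rho_0=0$, then $\psi(u)\to\infty$ for $u\ne0$. If $\rho_0>0$, then $\psi\to\psi_0$ locally uniformly.

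For $j=0,1$ and bounded $u$,

$$E\zeta^{(j)}(u)^2\le(nq^2)^{-1}E\big[(Y/L)^{2j}e^{2uY/L}e^{2(Y-L)}\big]=O(1),$$

because $\{Y<-L\}$ contributes $O(e^{-2L})=o(q)$ to the last expectation. Hence $\zeta$ is tight for locally uniform convergence.

If $\rho_0>0$, then $q\ge\delta e^{-L}/L^2$. For every $\theta<1$ we then have $E[e^{2(Y-L)};Y\le\theta L]\le pe^{(\theta-2)L}=o(q)$. The same variance bound, with $(e^{uY/L}-e^u)^2$ in place of $(Y/L)^{2j}e^{2uY/L}$, gives

$$\zeta(u)=e^u\zeta(0)+o_P(1)\quad\text{locally uniformly, if }\rho_0>0. \tag{3.7}$$

The number $K$ of observations above $b$ has mean at most $nq$. By passing to subsequences and using Skorokhod's representation, we may assume that almost surely $\Phi(0)\to v$, $K$ is bounded and $\zeta$ converges locally uniformly. It remains to show that $\inf G\to f(v)$.

Let $v<\infty$. Then $\chi(0)$ converges, the $U_i$ are bounded, and $\chi(u)=e^u\chi(0)+o(1)$. So $\Phi-\psi$ converges locally uniformly to a continuous function with value $v$ at 0. If $\rho_0=0$, then (3.1) confines the infimum to an arbitrarily small neighborhood of 0, and $\inf G\to v$.

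If $\rho_0>0$, then $G\to\Phi_0:=\psi_0+ve^u$ locally uniformly, $\Phi_0(-\infty)=\infty$, and

$$\Phi_0''(u)=\rho_0^{-1}\int_{[0,1)}e^{u\theta}\pi(d\theta)+(v+\pi\{1\}/\rho_0)e^u .$$

If the coefficient of $e^u$ is negative, then $\Phi_0(\infty)=-\infty$. The same holds if $\Phi_0''\equiv0$, since then $\Phi_0(u)=-(1+u)/\rho_0$. In these cases $\inf G\to-\infty=f(v)$. Otherwise $\Phi_0(\infty)=\infty$, and (3.1) gives $\inf G\to f(v)$.

Let $v=\infty$ and fix a large $D$. Decrease the observations above $b$, keeping them at least $b$, until $\Phi(0)=D$. This leaves $\zeta$ unchanged and cannot increase $\hat c_n$. By the finite case, $\liminf\,\inf G\ge f(D)$. Now let $D\to\infty$. □

**Lemma 3.3.** *If $\liminf_{b\to\infty}\rho>0$, then $t_0=0$ and $w\sim r\rho/(tL)$. For every regular sequence, $\kappa\{0\}=0$, $\rho_0^{-1}=\int(y\wedge1)\,\nu(dy)$ and*

$$T_\lambda=\rho_0^{-1}\log(\rho_0\Sigma_\lambda/\lambda),$$

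*where $\Sigma_\lambda=S_\lambda+\lambda/\rho_0$ is the driftless subordinator with Lévy measure $\nu$ on $(0,\infty]$.*

**Proof.** Since $\log\rho$ is bounded, integration of (3.6) gives

$$\int_I\rho\vartheta\,ds\ge\delta|I|-C \tag{3.8}$$

for all clock intervals $I$ far enough out. As $L\le s+C$, we get $\int^\infty\rho\vartheta L^{-1}ds=\infty$. By (3.5), $t\to0$. So $t_0=0$ and $c\to\infty$.

Let $1\le y\le L$, $x=c+y/t$ and $\ell=\min(y,L-y)$. Applying (3.3) at the level $x$, and using the monotonicity of $t$ and $c$, we get

$$P\{Y\ge y\}=\bar F(x)\le e^{-L(x)}/L(x),\qquad L(x)\ge y\,t(x)/t\ge y .$$

Suppose that $L(x)\le2y$. The clock distance from $x$ to $b$ is at least $t(b-x)\ge\ell$. On the clock interval of length $\ell$ starting at $x$ we have $L(\cdot)\le3y$. So (3.5) and (3.8) give

$$L(x)-y\ge y\log(t(x)/t)\ge(\delta\ell-C)/3 .$$

If $L(x)>2y$, then $L(x)-y\ge\ell$. In either case

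$$ye^yP\{Y\ge y\}\le Ce^{-\delta\min(y,L-y)} .$$

Summing over unit intervals gives $E[Ye^Y;A<Y\le L-A]\le Ce^{-\delta A}$ for $A\ge1$. With (3.4) this yields

$$V\sim rpL,\qquad \limsup_{b\to\infty}V^{-1}E[Y^2e^Y;Y\le L-A]\le Ce^{-\delta A}. \tag{3.9}$$

Hence $w\sim r\rho/(tL)$ and $\pi\{1\}=1$. It follows that $\psi_0(u)=(e^u-1-u)/\rho_0$ and $f(v)=\rho_0^{-1}\log(1+\rho_0v)$ for $v\ge-1/\rho_0$.

By (3.9), the part of

$$\rho^{-1}=q^{-1}E[(Y/L)^2(U\wedge1)] \tag{3.10}$$

that comes from $\{U\le e^{-A}\}$ is at most $Ce^{-\delta A}+o(1)$. The mass $\kappa_b[0,e^{-A}]$ is at most four times this part plus $pe^{-3L/2}/q=o(1)$. Therefore $\kappa\{0\}=0$ and $\rho_0^{-1}=\int(y\wedge1)\,d\nu$. The description of $\Sigma$ now follows from the Laplace transform of $S_\lambda$. □

**Lemma 3.4.** *If $\liminf\rho>0$ and $\liminf\vartheta>0$, then*

$$\log(nq(X_{n,n}))=O_P(1)\qquad\text{and}\qquad\hat c_n=c(X_{n,n})+O_P(w(X_{n,n})).$$

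**Proof.** Write $X_i=F^{-1}(1-\omega_i)$ with independent uniform variables $\omega_i$. Since $n\min_i\omega_i$ is asymptotically exponential, it suffices to argue conditionally on $\min_i\omega_i=\varepsilon_n$, for any sequence with $n\varepsilon_n\to\gamma\in(0,\infty)$.

Then $X_{n,n}=b$ is nonrandom, and

$$\delta q\le P\{X>b\}\le\varepsilon_n\le\bar F(b)\le q.$$

The first inequality uses $\liminf\vartheta>0$ and the continuity of $q$. This proves the first claim. We may also assume that the sequence of levels is regular and that $nq\to\lambda\in(0,\infty)$.

Up to order, the conditional sample is obtained by conditioning an ordinary sample on $\{\min_i\omega_i>\varepsilon_n\}$ and then replacing $X_n$ by $b$. This event has probability tending to $e^{-\gamma}$, so conditioning preserves $O_P$ and $o_P$ bounds. On it $\chi=0$, and by (3.7) and Lemma 3.3,

$$\Phi(u)=Je^u-(1+u)/\rho_0+o_P(1)$$

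locally uniformly. Here $J=\rho_0^{-1}+\Phi(0)=O_P(1)$, and $J\ge-o_P(1)$ because $\Sigma_\lambda\ge0$. Replacing $X_n$ by $b$ adds $e^u/\lambda+o_P(1)$. The coefficient of $e^u$ is then bounded away from 0 and $\infty$ in probability, and (3.1) gives $\inf G=O_P(1)$. □

For $0<\alpha<2$ let $\kappa^\alpha$ be the probability measure that corresponds to $\nu[y,\infty)=(1-\alpha/2)y^{-\alpha}$. Let $\kappa^2$ and $\kappa^0$ be the unit masses at $0$ and $\infty$, respectively. If $\kappa_b\to\kappa^\alpha$, then $\vartheta\to1-\alpha/2$. For $0\le\alpha<2$, this convergence of $\kappa_b$ is equivalent to

$$\bar F(b+x/t)/q\to(1-\alpha/2)e^{-\alpha x}\quad\text{for all real }x. \tag{3.11}$$

By monotonicity, the limits in (3.11) and $(D_\alpha)$ are locally uniform. Since $t\sim h(b)$, (3.11) implies $(D_\alpha)$.

**Proof of Theorem 1.2.** In each part (3.2) holds, and $(D_\alpha)$ gives $\bar F(b)\sim P\{X>b\}$, so $n\bar F(b_n)\to1$. We first show that

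$$H(b)\sim bh(b)\sim L. \tag{3.12}$$

For $t_0>0$ this is immediate from $(D_1)$. For $t_0=0$ put $g=(1+\varepsilon)h(b)$ and choose $x\in[x_0,b]$ with $H(x)\le gx$. Then $x\to\infty$ and $h\le g$ on $[x,b]$. A step of length $1/g$ from a point of $[x,b]$ therefore increases $H$ by at most $1+\varepsilon$. Hence $bh(b)\le H(b)\le(1+\varepsilon)(gb+1)$, which proves (3.12).

By (3.12), $h\le1.2\,t(b)$ on $[0.9b,b]$ for large $b$. Stepping in the same way gives $\bar F(b-z/t)\le Ce^{3z/2}\bar F(b)$ for $0\le z\le L/20$. For all $z\ge0$, Markov's inequality gives $\bar F(b-z/t)\le pe^{z-L}$. So in

$$q=\int_0^\infty2e^{-2z}\bar F(b-z/t)\,dz$$

the range $z>L/20$ contributes $O(e^{-21L/20})=o(\bar F(b))$. Dominated convergence yields $q/\bar F(b)\to2/(2-\alpha)$. Thus (3.11) holds, $\kappa_b\to\kappa^\alpha$, and $nq(b_n)\to\lambda=2/(2-\alpha)$.

(a) Here $\int(y\wedge1)\,d\nu=\infty$, so $\rho\to0$ by (3.10). We have $\lambda=2$, $S_2\overset{\mathscr D}{=}\xi_1$ and $w(b_n)\sim2a_n^*$, so Lemma 3.2 gives the limit. If $t_0>0$, then $\tau=t_0$ by (3.12). Moreover $\vartheta\to1/2$ and $\dot w/w\to0$. Since $c_0-c=\int_s^\infty\vartheta w\,ds$, we get $(c_0-c)/w\to\infty$.

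For $0\le\alpha<1$, (3.6) shows that $\rho$ increases whenever it is small and $b$ is large. So $\liminf\rho>0$, and Lemma 3.3 applies in (b) and (c).

(b) We have $\Sigma_\lambda\overset{\mathscr D}{=}\xi_\alpha$ and $\lambda/\rho_0=\int_0^1y^{-\alpha}dy=1/(1-\alpha)$. At $b=b_n$, (3.12) gives $w/\rho\sim rb_n/(\log n)^2$. The claim follows from Lemmas 3.2 and 3.3.

(c) Now $\rho\to1$ and $\vartheta\to1$, so $c'(b)=t\vartheta w\sim r/H(b)$. The variable $H(X_{n,n})-\log n$ has a Gumbel limit, and $H(b_n)-\log n\to0$. Hence

$$c(X_{n,n})-c(b_n)=(1+o_P(1))\,r(X_{n,n}-b_n)/\log n .$$

Since the Gumbel law has no atom at 0, $(D_0)$ forces $t(X_{n,n})|X_{n,n}-b_n|\to\infty$ in probability. So $w(X_{n,n})=o_P(|X_{n,n}-b_n|/\log n)$, and Lemma 3.4 completes the proof. □

The converse requires a characterization of stable subordinators.

**Lemma 3.5.** *Let $\Sigma$ be a driftless subordinator with $0<\Sigma_\lambda<\infty$ a.s. If the variables $\log\Sigma_\lambda$, $\lambda>0$, all have the same type, then $\Sigma$ is stable. Its index $\alpha\in(0,1)$ is determined by that type.*

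**Proof.** We have $\Sigma_\lambda\overset{\mathscr D}{=}C_\lambda\Sigma_1^{\sigma_\lambda}$ with $C_\lambda,\sigma_\lambda>0$. The number $\gamma=\sup\{x\ge0:E\Sigma_\lambda^x<\infty\}$ does not depend on $\lambda$.

If $0<\gamma<\infty$, then $\sigma_\lambda=1$ for all $\lambda$, so $\Sigma$ is strictly stable. From $E\xi_\alpha^x=C^x\Gamma(1-x/\alpha)/\Gamma(1-x)$, the skewness of $\log\xi_\alpha$ is a fixed positive multiple of $(1-\alpha^3)(1-\alpha^2)^{-3/2}$. This is strictly increasing in $\alpha$.

If $\gamma=\infty$, the central limit theorem as $\lambda\to\infty$ shows that the common type is normal. A lognormal variable with coefficient of variation $v$ has skewness $3v+v^3$. For $\Sigma_\lambda$, both $v$ and the skewness are proportional to $\lambda^{-1/2}$, a contradiction.

If $\gamma=0$, then $\Lambda(z)=-\log Ee^{-z\Sigma_1}$ is not $O(z^\varepsilon)$ as $z\downarrow0$, for any $\varepsilon>0$. So there are $z_k>0$ with $\Lambda(z_k/k)/\Lambda(kz_k)\to1$. For $\lambda_k=1/\Lambda(z_k)$ we get

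$$E\exp(-xz_k\Sigma_{\lambda_k})\to e^{-1}\quad\text{for all }x>0.$$

Thus the mass of $\log(z_k\Sigma_{\lambda_k})$ escapes to both $-\infty$ and $\infty$, and $\sigma_{\lambda_k}\to\infty$. The logarithms of the sum and of the maximum of $j$ positive numbers differ by at most $\log j$. Applying this to $\Sigma_{j\lambda_k}$ and using convergence of types, we see that $\log\Sigma_1$ is max-stable. The Gumbel and reversed Weibull types would give $\gamma>0$. The Fréchet type is bounded below, whereas the driftless $\Sigma_1$ takes arbitrarily small values. So $\gamma=0$ is impossible. □

**Proof of Theorem 1.3.** Sufficiency and the types follow from Theorems 1.1 and 1.2. In (iv) we use the fact that a convergent normalized maximum can be centered at $b_n$.

Conversely, assume (1.2). If $t_0>0$ and $M(2\tau)<\infty$, then (i) holds. So we may assume (3.2).

Consider a regular sequence with $nq\to\lambda$. The variable $T_\lambda$ is not constant, because $P\{S_\lambda<\infty\}>0$ and $P\{S_\lambda>A\}>0$ for every $A$. Comparing (1.2) with Lemma 3.2 gives two alternatives.

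(A) If $T_\lambda$ is a.s. finite, then $a_n/w\to\sigma_\lambda\in(0,\infty)$, and $T_\lambda$ is distributed as $\sigma_\lambda W$ plus a constant.

(B) Otherwise $a_n/w\to\infty$, and $\sup_xP\{W=x\}\ge P\{|T_\lambda|<\infty\}$.

Statement (A) is convergence of types. For (B), if $a_n/w$ were bounded along a subsequence, then $T_\lambda$ would be a.s. finite or constant. So $a_n/w\to\infty$. The event $|\hat c_n-c|\le Aw$ then confines $(\hat c_n-d_n)/a_n$ to an interval of vanishing length, which gives the bound on the atoms.

*Case 1: $\liminf\rho=0$.* Take a regular sequence with $\rho_0=0$, so that $T_\lambda=S_\lambda/\lambda$. If $\kappa\{\infty\}>0$, then (B) with $\lambda\downarrow0$ would make $W$ degenerate. Hence all $S_\lambda$ are finite and have the type of $W$. So $W$ is stable with some index $\alpha\in(0,2]$, and $\kappa=\kappa^\alpha$. Since $W$ determines $\alpha$,

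$$\kappa_b\to\kappa^\alpha\quad\text{along every sequence }b\to\infty\text{ with }\rho\to0. \tag{3.13}$$

By (3.6) and (3.13), for each $\varepsilon>0$ there is $\eta>0$ such that

$$|\dot\rho/\rho-(1-\alpha)|\le\varepsilon\quad\text{for almost all large }b\text{ with }\rho\le\eta .$$

If $\alpha<1$, this contradicts $\liminf\rho=0$. If $\alpha>1$, then once $\rho$ is below $\eta$ it stays there and decays exponentially in $s$. By (3.5), $t$ then has a positive limit, so $t_0>0$.

We claim that $\rho\to0$ also when $\alpha=1$. Suppose not, and put $n_j=\lfloor j/q\rfloor$. For $\kappa=\kappa^1$ the laws of $S_2/2$ and $S_1$ differ by a shift. So (A) gives $a_{n_2}/a_{n_1}\to1$ along every sequence with $\rho\to0$. We can therefore choose $0<\eta<\limsup\rho$ such that

$$a_{n_2}/a_{n_1}\le3/2\quad\text{and}\quad\vartheta\le3/4\qquad\text{for all large }b\text{ with }\rho\le\eta .$$

By continuity there is a regular sequence with $\rho=\eta$. Its limit $\kappa$ is not $\kappa^0$, so

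$$P\{|T_\lambda|<\infty\}\ge P\{0<S_\lambda<\infty\}>0.$$

Since $W$ is continuous, (A) applies, and $\sigma_2\le3\sigma_1/2$. From $P\{W>x\}\sim C_W/x$ with $C_W>0$ we get

$$P\{S_j>jv\}=P\{T_j>f(v)\}\sim C_W\sigma_j/f(v),\qquad v\to\infty,\quad j=1,2.$$

As $S_2$ is the sum of two independent copies of $S_1$,

$$P\{S_2>2v\}\ge2P\{S_1>3v\}P\{-v<S_1\le3v\}=(2-o(1))P\{S_1>3v\}.$$

Thus $\liminf f(3v)/f(v)\ge2\sigma_1/\sigma_2\ge4/3$, and $f$ grows at least like a positive power. But $\psi_0(u)\le u^2/(2\eta)$ for $u\le0$, so taking $u=-\log v$ gives $f(v)\le1+(\log v)^2/(2\eta)$. This contradiction proves the claim.

We have shown that $1\le\alpha\le2$ and $\rho\to0$. By (3.13), $\kappa_b\to\kappa^\alpha$ as $b\to\infty$. If $\alpha<2$, then (3.11) gives $(D_\alpha)$, so (i) or (ii) holds. If $\alpha=2$, then $\bar F(b)=o(q)$, and $q\le Ee^{2\tau(X\wedge b-b)}$ because $t\ge\tau$. Hence

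$$y^2P\{e^{\tau X}\ge y\}=o\big(E(e^{\tau X}\wedge y)^2\big),\qquad y\to\infty.$$

This is the criterion for attraction to the normal law, so (i) holds.

*Case 2: $\liminf\rho>0$.* By Lemma 3.3, $t_0=0$, and for every regular sequence

$$P\{|T_\lambda|<\infty\}=e^{-\lambda\kappa\{\infty\}}\big(1-e^{-\lambda\nu(0,\infty)}\big). \tag{3.14}$$

By (B), if $W$ is continuous, then the only possible limit point of $\kappa_b$ that charges $\infty$ is $\kappa^0$.

Suppose that some limit point has $\kappa\{\infty\}=0$. If $\nu(0,\infty)$ were finite, then (B) and (3.14) with $\lambda\to\infty$ would make $W$ degenerate. So (A) applies for all $\lambda$. Lemma 3.5 gives $\kappa=\kappa^\alpha$, where $\alpha\in(0,1)$ is determined by $W$, and $W$ is continuous. All limit points therefore lie in $\{\kappa^\alpha,\kappa^0\}$. The set of limit points of a continuous path in a compact metric space is connected. Hence $\kappa_b\to\kappa^\alpha$, and (iii) holds.

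Finally, suppose that every limit point charges $\infty$. Then $\liminf\vartheta>0$. By (B), $w(b)/a_n\to0$ whenever $n\to\infty$ and $\log(nq(b))$ is bounded. Lemma 3.4 now gives

$$(c(X_{n,n})-d_n)/a_n\xrightarrow{\mathscr D}W.$$

Since $c$ is nondecreasing, $W$ is a limit of normalized maxima, and so it is continuous. Hence $\kappa_b\to\kappa^0$ and $(D_0)$ holds.

By Theorem 1.2(c), $P\{\hat c_n>c(b_n)\}\to1-e^{-1}$. Together with (1.2), this shows that $(c(b_n)-d_n)/a_n$ is bounded, so $(\hat c_n-c(b_n))/a_n$ is tight. The error in Theorem 1.2(c) is therefore $o_P(a_n)$, and an increasing affine function of $X_{n,n}$ converges in distribution to $W$. As $x_F=\infty$, (iv) holds. □

**Proof of Theorem 2.1.** The function $z^2Z'(z)$ increases to $-\mu$ as $z\uparrow t_0$, where $\mu=\log(R_0/R_*)>0$. So $\tau=t_0$ and $(D_1)$ holds. After an affine change of $X$, which alters $A$ but not $\beta$ or $R_*$, we may assume $t_0=1$ and $c_0=0$. Then

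$$\int_{-\infty}^\infty(1+x)e^x\bar F(x)\,dx=M'(1-)=-p\mu,$$

while (3.3) gives

$$\int_{-\infty}^b(1+tx)e^{tx}\bar F(x)\,dx=pce^{tc}\to0. \tag{3.15}$$

Let $z=(t-1)b\ge0$. If $z$ were bounded along a sequence, dominated convergence in (3.15) would give $\mu=0$. So $z\to\infty$.

The part of (3.15) over $[b/2,b]$ is asymptotic to $Ab^{2-\beta}e^z/z$. It is bounded, since the rest is bounded below. Hence $z=O(\log b)$ and $e^z=O(b^{\beta-2}\log b)$. The part over $[b/z,b/2]$ is $O(e^{z/2}(b/z)^{2-\beta})=o(1)$. The part over $(-\infty,b/z]$ tends to $-p\mu$ by dominated convergence. Therefore $Ab^{2-\beta}e^z/z\to p\mu$ and $z\sim(\beta-2)\log b$. By (3.5),

$$c'(b)=e^L\bar F(b)/p\sim Ab^{-\beta}e^z/p\sim\mu(\beta-2)\,b^{-2}\log b .$$

Integration gives $c_0-c(b)\sim\mu(\beta-2)b^{-1}\log b$. Since $a_n^*\sim e^{L(b_n)}\bar F(b_n)/p$ and $b_n\sim\log n$, both claims follow. □

## References

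Ahmadi-Javid, A., 2012. Entropic value-at-risk: a new coherent risk measure. J. Optim. Theory Appl. 155, 1105–1123.

Ben Arous, G., Bogachev, L.V., Molchanov, S.A., 2005. Limit theorems for sums of random exponentials. Probab. Theory Related Fields 132, 579–612.

Bovier, A., Kurkova, I., Löwe, M., 2002. Fluctuations of the free energy in the REM and the $p$-spin SK models. Ann. Probab. 30, 605–651.

Clark, J., Horváth, L., Lewis, M., 2001. On the estimation of spread rate for a biological population. Statist. Probab. Lett. 51, 225–234.

Csörgő, S., Teugels, J.L., 1990. Empirical Laplace transform and approximation of compound distributions. J. Appl. Probab. 27, 88–101.

Duffy, K.R., Williamson, B.D., 2015. Estimating large deviation rate functions. arXiv:1511.02295.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd Edition. Wiley, New York.

Janßen, A., 2010. Limit laws for power sums and norms of i.i.d. samples. Probab. Theory Related Fields 146, 515–533.

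Kot, M., Lewis, M.A., van den Driessche, P., 1996. Dispersal data and the spread of invading organisms. Ecology 77, 2027–2042.

Namkoong, H., Ma, Y., Glynn, P.W., 2022. Minimax optimal estimation of stability under distribution shift. arXiv:2212.06338.

Resnick, S.I., 1987. Extreme Values, Regular Variation, and Point Processes. Springer, New York.

Rohwer, C.M., Angeletti, F., Touchette, H., 2015. Convergence of large-deviation estimators. Phys. Rev. E 92, 052104.

Schlather, M., 2001. Limit distributions of norms of vectors of positive i.i.d. random variables. Ann. Probab. 29, 862–881.

Weinberger, H.F., 1982. Long-time behavior of a class of biological models. SIAM J. Math. Anal. 13, 353–396.
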